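\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[colorlinks]{hyperref}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Corollary}{Corollary}[section]
\newtheorem{Lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{Assumption}{Assumption}[section]
\newtheorem{Definition}{Definition}[section]
\newtheorem{Remark}{Remark}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\bu}{\bm{u}}
\newcommand{\bz}{\bm{z}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\He}{\mathrm{He}}
\newcommand{\mat}{\operatorname{mat}}
\newcommand{\tr}{\operatorname{tr}}

\title{On Kernel Design and Low-Degree Limits for Volterra Series Identification of Wiener-Hammerstein Systems}
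\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Wiener-Hammerstein system with impulse responses of length $n$ and a polynomial nonlinearity of order $M$ has $O(n)$ parameters, while its Volterra series has about $n^M$. We study how much of this gap a tractable estimator can close. We fix $M\ge3$ and assume a white Gaussian input, a noiseless output of power at most one, and Gaussian noise of known variance $\sigma^2\le1$. Logarithmic factors are omitted in this summary. We first design a kernel that is learned from the data by eigenvalue decompositions. Once the sample size $N$ exceeds $n^{\max\{3,M/2+1\}}$, the resulting estimator takes $O(N^3)$ operations and has prediction risk at most $\sigma^2n^{(M+1)/2}/N$ for every such system. It needs no initial guess and no conditioning assumption, and it allows a fixed number of parallel branches. We then prove, for $N\ge n^M$, a matching worst-case lower bound for all estimators that are polynomials of polylogarithmic degree in the outputs. This is customary evidence of computational hardness, but it does not cover every algorithm. For comparison, global least squares attains $\sigma^2n/N$ when $N$ exceeds $n^2$. Regular kernel families with few hyper-parameters cannot improve on $\min\{1,\sigma^2n^M/N\}$ in the worst case, however they are tuned.
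\end{abstract}

\noindent\textit{Key words:} Wiener-Hammerstein systems, Volterra series identification, kernel design, finite-sample analysis, low-degree polynomials.

\section{Introduction}

Writing a nonlinear system with fading memory as a Volterra series \cite{BC85} turns its identification into a linear regression. The cost is over-parameterization: with order $M$ and memory length proportional to $n$, the regression has about $n^M$ unknowns. The kernel-based regularization method (KRM) \cite{COL12,PDCDL14} tries to recover this loss by encoding what is known about the system in a kernel.

Kernels that describe smooth and decaying Volterra maps were developed in \cite{BMLS17,LCP21}. Xu, Mu and Chen \cite{XMC25} specialized to Wiener-Hammerstein (WH) systems and built the cascade structure into the kernel. Their estimate can be evaluated in $O(N^3)$ operations from $N$ samples, and it performs well in simulations. Their case for the Volterra representation is that it keeps the computation tractable, unlike Bayesian inference on the blocks themselves. This leads to a question that the simulations do not settle: how much accuracy must be given up for tractability? A model with $d$ free parameters typically has risk $\sigma^2d/N$, where $\sigma^2$ is the noise variance. We therefore ask for the smallest $d$, between $n$ and $n^M$, that a tractable method can guarantee for all WH systems.

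In this paper, we give upper and lower bounds that meet at $d=n^{(M+1)/2}$. They are stated for fixed $M\ge3$, finite impulse response (FIR) blocks, a white Gaussian input, Gaussian noise and bounded output power, and they hold up to logarithmic factors. We first design a kernel that acts on pairs of lags and has $O(n^2)$ hyper-parameters, which are obtained from eigenvectors. The corresponding estimator costs $O(N^3)$ operations and attains $d=n^{(M+1)/2}$ for $N\ge n^{\max\{3,M/2+1\}}$ (Theorem \ref{thm:upper}). For $M\ge4$, this includes records much shorter than the number of Volterra coefficients. We then show that, for $N\ge n^M$, no estimator of polylogarithmic degree in the outputs has a smaller exponent (Theorem \ref{thm:lower}). Two supporting results locate this exponent. Unlimited computation gives $d=n$, while kernel families with few hyper-parameters remain at $d=n^M$ in the worst case. Table \ref{tbl} summarizes the results.

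\begin{table}[h]
\centering
\begin{tabular}{lll}
\hline
Estimator & Worst-case $d$ & Result\\
\hline
KRM with few hyper-parameters, any tuning & at least $n^M$ & Proposition \ref{prop:few}\\
Proposed estimator, $O(N^3)$ operations & at most $n^{(M+1)/2}$ & Theorem \ref{thm:upper}\\
Any estimator of polylogarithmic degree & at least $n^{(M+1)/2}$ & Theorem \ref{thm:lower}\\
Global least squares (with high probability) & at most $n$ & Proposition \ref{prop:ls}\\
\hline
\end{tabular}
\caption{The factor $d$ in the squared prediction error $\sigma^2d/N$, for $M\ge3$ and $N\ge n^M$. Logarithmic factors are omitted, also in the condition on $N$.}
\label{tbl}
\end{table}

Two other lines of work are close to ours. \emph{The first} recovers the blocks of a WH system from its Volterra maps by structured tensor methods, e.g., \cite{KF06,GBBFC15,UDI21}. In particular, \cite{GBBFC15} derives a Cram\'er-Rao bound and applies the algebraic method of \cite{SC13}, which starts from the same unfolding as ours. To our knowledge, this literature has no finite-sample risk bound that is uniform over the systems, and no computational lower bound. \emph{The second} is the estimation of low-rank tensors in Gaussian noise \cite{RM14,HSS15,ZX18,FS26}. Its rank-one model corresponds to Wiener systems and has the exponent $M/2$. The Volterra maps of a WH system generically have rank $n$ in every unfolding. Using only this rank in the most balanced unfolding leaves about $n^{\lceil M/2\rceil+1}$ degrees of freedom, which is no reduction for $M=3$.

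We borrow several ideas. These are cross-correlation estimates \cite{LS65}, the frequency-domain factorization of cascades \cite{S80}, blockwise decomposition after a Fourier transform \cite{KM11}, subspace estimation on the short side of an unfolding \cite{HSS15,ZX18}, and repeated projection of residual corrections \cite{JMD10}. The lower bound starts from the cumulant inequality of Schramm and Wein \cite{SW22}. The new parts are the kernel on pairs of lags, its analysis from a single dependent record without any eigenvalue gap, and the cumulant estimate that yields the exponent $(M+1)/2$.

Section \ref{sec:prelim} sets up the problem. Section \ref{sec:design} presents the kernel and its risk bound, and Section \ref{sec:comp} treats the computational cost and the lower bound. Section \ref{sec:compare} compares with existing kernels, and Section \ref{sec:concl} concludes. The proofs are collected in Appendix \ref{app}. The paper is theoretical and reports no simulations.

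\section{Preliminary and Problem Statement}\label{sec:prelim}

Let $L=2n-1$ and $\bu_t=[u(t),\ldots,u(t-L+1)]^T$. We consider the Volterra series model
\begin{equation}\label{eq:model}
y(t)=f(\bu_t)+v(t),\qquad f(\bu_t)=\sum_{m=0}^M\langle h_m,\bu_t^{\otimes m}\rangle,\qquad t=1,\ldots,N,
\end{equation}
where the Volterra map $h_m\in(\R^L)^{\otimes m}$ is a symmetric tensor. The data are the pairs $(\bu_t,y(t))$. For complex tensors, $\langle A,B\rangle=\sum_i\bar A_iB_i$ and $\|A\|_F^2=\langle A,A\rangle$. For vectors and matrices, $\|\cdot\|$ denotes the Euclidean and the spectral norm, respectively.

\begin{Assumption}\label{ass}
The noise $v(t)$ is i.i.d.\ Gaussian with zero mean and known variance $\sigma^2\in(0,1]$. The input $u(t)$ is i.i.d.\ standard Gaussian and independent of the noise.
\end{Assumption}

Throughout, the order $M\ge3$ and a number of branches $r\ge1$ are fixed and known, and $N\ge n\ge\max\{2,r\}$. Unless stated otherwise, the positive constants $C,c$ depend only on $M$ and $r$, and they may change from line to line. We set $\Lambda=\log(2N/\sigma)$ and write $a\lesssim b$ for $a\le C\Lambda^Cb$.

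\subsection{The kernel-based regularization method}

Let $\cH$ be the space of real polynomials of degree at most $M$ on $\R^L$, with norm $\|f\|^2=\E f(\bu_t)^2$ for a white Gaussian input. The \emph{risk} of an estimate $\hat f\in\cH$ is $\E\|\hat f-f\|^2$, its mean square error in predicting the noiseless output on new data.

Define the Hermite tensors by
\begin{equation}\label{eq:hermite}
H_m(x)=(m!)^{-1/2}\,\E_\xi(x+\mathrm{i}\xi)^{\otimes m},
\end{equation}
where $\xi$ is a standard Gaussian vector in $\R^L$. Every $f\in\cH$ has the orthogonal expansion \cite{S80,J97}
\begin{equation}\label{eq:wiener}
f=\sum_{m=0}^M\langle w_m,H_m\rangle,\qquad w_m=\E f(\bu_t)H_m(\bu_t),\qquad \|f\|^2=\sum_{m=0}^M\|w_m\|_F^2 .
\end{equation}
We call the real symmetric tensors $w_m$ the \emph{Wiener maps} of $f$. We use two standard facts. First, $\E|\langle A,H_m(\bu_t)\rangle|^2\le\|A\|_F^2$ for every tensor $A$. Second, $\langle g^{\otimes m},H_m(x)\rangle=\He_m(g^Tx)/\sqrt{m!}$ for a real unit vector $g$, where $\He_m$ is the monic Hermite polynomial.

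We identify $\cH$ with $\R^{n_\theta}$, $n_\theta\le(2n)^M$, through an orthonormal basis. Then \eqref{eq:model} reads $Y=\Phi f+V$. Given positive semidefinite kernel matrices $P(\eta)$ with hyper-parameter $\eta\in\Omega\subset\R^\ell$, the KRM estimate is
\begin{equation}\label{eq:krm}
\hat f_\eta=P(\eta)\Phi^T\big(\Phi P(\eta)\Phi^T+I_N\big)^{-1}Y .
\end{equation}
Here the assumed noise variance has been absorbed into $P(\eta)$ and counts as a hyper-parameter.

\subsection{Wiener-Hammerstein systems}

A WH system is the cascade of an FIR block $G_1$, a polynomial $\varphi(z)=\sum_{m=0}^Ma_mz^m$ and an FIR block $G_2$. Let $g_1,g_2\in\R^n$ be the impulse responses. Pad $g_1$ with zeros to length $L$, and let $S$ be the cyclic downward shift on $\R^L$. Then
\begin{equation}\label{eq:wh}
f(\bu_t)=\sum_{\tau=0}^{n-1}g_2(\tau)\,\varphi\big((S^\tau g_1)^T\bu_t\big),\qquad
h_m=a_m\sum_{\tau=0}^{n-1}g_2(\tau)(S^\tau g_1)^{\otimes m}.
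\end{equation}
We may take $\|g_1\|=1$ by changing $\varphi$. The Wiener maps then have the same form as $h_m$, with $a_m$ replaced by the coefficient of $\He_m/\sqrt{m!}$ in $\varphi$. We denote by $\cW_r$ the set of sums of $r$ systems \eqref{eq:wh}, i.e., of parallel WH systems with $r$ branches.

\subsection{Problem statement}

Our goal is to determine how the worst-case risk over $\{f\in\cW_r:\|f\|\le1\}$ grows with $n$ when the estimator has to be tractable. The blocks are otherwise arbitrary. In particular, their frequency responses may vanish, the best linear approximation of $f$ may be zero, and different branches may nearly cancel. As in \cite{XMC25}, the estimate is a Volterra series, and it need not belong to $\cW_r$.

\section{Kernel Design}\label{sec:design}

\subsection{A kernel on pairs of lags}

Let $d_0,\ldots,d_{L-1}$ be the orthonormal Fourier basis of $\CC^L$, indexed so that $Sd_j=\omega^jd_j$ with $\omega=e^{2\pi\mathrm{i}/L}$. For $s=0,\ldots,L-1$, let $F_s\in\CC^{L^2\times L}$ have the columns $d_j\otimes d_{s-j}$, with indices taken modulo $L$. The matrix $[F_0,\ldots,F_{L-1}]$ is unitary. For a tensor $A$ of order $m\ge3$, let $\mat(A)$ be its $L^2\times L^{m-2}$ unfolding and define
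\[
A^{[s]}=F_s^*\mat(A)\in\CC^{L\times L^{m-2}} .
\]
Thus $A^{[s]}$ is the part of $A$ whose first two frequencies sum to $s$.

\begin{Proposition}\label{prop:rank}
If $f\in\cW_r$, then $h_m^{[s]}$ and $w_m^{[s]}$ have rank at most $r$, for every $s$ and every $m\ge3$.
\end{Proposition}

This suggests taking as hyper-parameters $L$ orthogonal projectors $\Pi_s$ of rank $r$ on $\CC^L$. We define the kernel for the map of order $m\ge3$ by
\begin{equation}\label{eq:kernel}
K=\sum_{s=0}^{L-1}F_s\Pi_sF_s^*,\qquad
P_m=\begin{cases}K^{\otimes m/2},&m\text{ even},\\ K^{\otimes(m-1)/2}\otimes I_L,&m\text{ odd}.\end{cases}
\end{equation}
The kernel in \cite{XMC25} is built from products over single lags, followed by a convolution that models $G_2$. In \eqref{eq:kernel}, the product runs over pairs of lags. Since $K$ commutes with $S\otimes S$, one choice of $K$ serves all the shifts in \eqref{eq:wh}, and $G_2$ does not have to be modeled.

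Given three independent unbiased estimates $Z_1,Z_2,Z_3$ of a map of order $m\ge3$, we proceed in two steps:
\begin{enumerate}
\item[1)] for each $s$, let $\Pi_s$ project onto orthonormal eigenvectors for the $r$ largest eigenvalues of the Hermitian part of $Z_1^{[s]}(Z_2^{[s]})^*$;
\item[2)] form $P_m$ by \eqref{eq:kernel} and return $\cT_m(Z_1,Z_2,Z_3)=\operatorname{Re}\operatorname{Sym}(P_mZ_3)$, where $\operatorname{Sym}$ averages over the permutations of the indices.
\end{enumerate}
For $m\le2$, we set $\cT_m(Z_1,Z_2,Z_3)=\operatorname{Sym}(Z_3)$.

\subsection{The estimator and its risk}

Cross-correlation provides unbiased estimates of the Wiener maps, but their variance grows with the output power. We therefore apply it repeatedly to residuals.

For $b=0,1,\ldots$, call the times $2bL+1,\ldots,2bL+L$ a \emph{segment}. Different segments involve disjoint input samples, so their data are i.i.d. Let
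\[
R=\lceil\log_2(N/\sigma^2)\rceil,\qquad J=\lfloor N/(6RL)\rfloor,\qquad T=JL .
\]
Form $3R$ disjoint batches of $J$ segments each. Start from $\tilde f=0$ and perform $R$ rounds. In each round, take three unused batches $\mathcal I_1,\mathcal I_2,\mathcal I_3$ and compute
\begin{equation}\label{eq:round}
Z_{m,i}=\tilde w_m+\frac1T\sum_{t\in\mathcal I_i}\big(y(t)-\tilde f(\bu_t)\big)H_m(\bu_t),\qquad i=1,2,3,\quad m=0,\ldots,M,
\end{equation}
where $\tilde w_m$ are the Wiener maps of $\tilde f$. Then replace every $\tilde w_m$ by $\cT_m(Z_{m,1},Z_{m,2},Z_{m,3})$. The estimate $\hat f$ is the result of the last round.

\begin{Theorem}\label{thm:upper}
Let Assumption \ref{ass} hold, $M\ge3$ and $\mu=\max\{3,M/2+1\}$. There is a constant $C=C(M,r)$ such that, if $N\ge C\Lambda^Cn^\mu$, then every $f\in\cW_r$ with $\|f\|\le1$ satisfies
\[
\E\|\hat f-f\|^2\le C\Lambda^C\,\frac{\sigma^2n^{(M+1)/2}}{N}.
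\]
\end{Theorem}

\begin{Remark}
The estimator is not literally \eqref{eq:krm}, but the two are related. Expand the least squares cost of the batch $\mathcal I_3$ around $\tilde f$ and replace its Hessian by its expectation. Up to a constant, this gives $T\sum_m\|w_m-Z_{m,3}\|_F^2$. Regularizing this cost with the kernels $\lambda P_m$ and letting $\lambda\to\infty$ gives $P_mZ_{m,3}$.
\end{Remark}

For long records, the same kernel applies to any persistently exciting input.

\begin{Corollary}\label{cor:input}
Let the noise be as in Assumption \ref{ass}. Let the input be any fixed sequence such that, for some $\gamma>0$ and all real symmetric tensors $A_0,\ldots,A_M$,
\[
\frac1N\sum_{t=1}^N\Big(\sum_{m=0}^M\langle A_m,\bu_t^{\otimes m}\rangle\Big)^2\ge\gamma\sum_{m=0}^M\|A_m\|_F^2 .
\]
Then a randomized estimator with $O(N^3)$ operations satisfies, for every $f\in\cW_r$,
\[
\sum_{m=0}^M\E\|\hat h_m-h_m\|_F^2\lesssim\frac{\sigma^2n^{(M+1)/2}}{\gamma N}.
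\]
\end{Corollary}

\section{Computational Aspects}\label{sec:comp}

\subsection{Cost of the proposed estimator}

We count arithmetic operations and, as usual, charge $O(L^3)$ for an $L\times L$ eigenvalue decomposition.

\begin{Proposition}\label{prop:cost}
Under the condition on $N$ in Theorem \ref{thm:upper}, the estimate $\hat f$ is computed in $O(Nn^M)$ operations, which is $O(N^3)$. This count includes the tuning of all hyper-parameters.
\end{Proposition}

\subsection{A matching lower bound for low-degree estimators}

\begin{Definition}
An estimator has \emph{degree at most $D$} if, for each input record, the coefficients of $\hat f\in\cH$ are polynomials of degree at most $D$ in $y(1),\ldots,y(N)$. Their dependence on the input record can be any measurable function.
\end{Definition}

KRM with a fixed kernel has degree one. Polynomials of logarithmic degree can emulate power iterations, and they reproduce the best known polynomial-time thresholds in many estimation problems \cite{SW22}.

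\begin{Theorem}\label{thm:lower}
Let Assumption \ref{ass} hold, $M\ge3$, $N\ge n^M$ and $D\ge1$. There is a probability distribution on $\{f\in\cW_1:\|f\|\le1\}$ under which every estimator of degree at most $D$ has average risk
\[
\E\|\hat f-f\|^2\ge\frac{1}{C\Lambda^CD^{8(M+1)}}\cdot\frac{\sigma^2n^{(M+1)/2}}{N},
\]
where $C$ depends only on $M$.
\end{Theorem}

Suppose that $N$ and $1/\sigma$ are polynomial in $n$. Then a polynomial estimator can improve on Theorem \ref{thm:upper} by a power of $n$ only if its degree is itself a power of $n$.

\begin{Remark}
Theorem \ref{thm:lower} is unconditional for the stated class. For general polynomial-time algorithms, it is evidence of hardness and not a proof. The proposed estimator uses exact eigenvectors and is not itself a polynomial. The systems used in the proof are weak, with power of the same order as the bound.
\end{Remark}

\begin{Remark}
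A tensor with $L^M$ entries in unit Gaussian noise can be detected from its energy once its squared norm is much larger than $n^{M/2}$. Hardness of distinguishing the system from pure noise therefore cannot give the exponent $(M+1)/2$. The proof bounds the estimation error directly.
\end{Remark}

\subsection{Unlimited computation}

The bound in Theorem \ref{thm:lower} is not caused by a lack of information. The next result follows from the small-ball method \cite{M15}.

\begin{Proposition}\label{prop:ls}
Let Assumption \ref{ass} hold, $f\in\cW_r$ and $N\ge Cn^2$. Let $\hat f\in\cW_r$ minimize $\|Y-\Phi\hat f\|^2$ over $\cW_r$ to within $\sigma^2$. Then $\|\hat f-f\|^2\le C\Lambda\sigma^2n/N$ with probability at least $1-2e^{-n}$.
\end{Proposition}

\section{Comparison with Existing Kernels}\label{sec:compare}

The kernel \eqref{eq:kernel} has $O(n^2)$ hyper-parameters, while the number in \cite{XMC25} does not grow with $n$. We now show that a nearly linear number is necessary for any improvement on the exponent $M$ by the estimate \eqref{eq:krm}.

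\begin{Definition}
A kernel family $\{P(\eta):\eta\in\Omega\subset\R^\ell\}$ is \emph{$\Delta$-regular}, $\Delta\ge1$, if one of the following holds:
\begin{enumerate}
\item[1)] the entries of $P(\eta)$ are polynomials in $\eta$ of degree at most $\Delta$;
\item[2)] $\Omega\subset[-1,1]^\ell$, $\|P(\eta)\|\le\Delta$ and $\|P(\eta)-P(\eta')\|\le\Delta\|\eta-\eta'\|$ on $\Omega$.
\end{enumerate}
\end{Definition}

For example, consider the kernels DC-bd and DC-decay of \cite{XMC25}. Their entries are polynomials of degree $O(n)$ in the amplitude parameters, the inverse noise variance and the factors $e^{-\alpha_i},e^{-\beta_i}$. A change of basis in $\cH$ preserves this property. Hence 1) holds with $\ell=O(1)$ and $\Delta=O(n)$.

\begin{Proposition}\label{prop:few}
Let Assumption \ref{ass} hold and $0<\delta<1/2$. Let $f(\bu_t)=\He_M(g_1^T\bu_t)/\sqrt{M!}$, with $g_1$ uniform on the unit sphere of $\R^n$, so that $f\in\cW_1$ and $\|f\|=1$. There is $c=c(M,\delta)>0$ such that the following holds for every $\Delta$-regular family with $\ell\ge1$ and $\ell\log(2\Delta N/\sigma)\le cn$. With probability at least $1-\delta$,
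\[
\inf_{\eta\in\Omega}\|\hat f_\eta-f\|^2\ge c\min\Big\{1,\frac{\sigma^2n^M}{N}\Big\},
\]
and, if $N\le cn^M$, also $\inf_{\eta\in\Omega}\|\hat f_\eta-f\|\ge1-\delta$.
\end{Proposition}

This extends the dimension argument for a fixed kernel, see \cite{H25} and the references therein. The infimum covers empirical Bayes, cross validation and even tuning with knowledge of $f$. As an illustration, take $M=5$, $N=n^4$ and a fixed $\sigma$. As $n\to\infty$, the kernels above predict these systems no better than the zero model, whereas the risk of the proposed estimator tends to zero uniformly over the systems of Theorem \ref{thm:upper}.

\begin{Remark}
The comparison concerns the worst case over all FIR blocks. For smooth or quickly decaying impulse responses, the kernels of \cite{BMLS17,LCP21,XMC25} use prior knowledge that \eqref{eq:kernel} ignores, and they may well be preferable. We have not optimized the constants or the powers of $\Lambda$.
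\end{Remark}

\section{Conclusion}\label{sec:concl}

We have studied the price of tractability in the Volterra series identification of WH systems of order $M\ge3$ under a white Gaussian input. A kernel on pairs of lags reduces the worst-case effective number of parameters from $n^M$ to $n^{(M+1)/2}$, up to logarithmic factors, at a total cost of $O(N^3)$. For $N\ge n^M$, low-degree estimators cannot reduce the exponent further, although global least squares can. Three questions remain open: the case $M=2$, the best exponent for records shorter than $n^M$, and a reduction from a standard hardness assumption that reaches the exponent $(M+1)/2$.

\appendix
\section{Appendix}\label{app}

\subsection{Auxiliary results}

We use two published inequalities repeatedly. The first is Gaussian hypercontractivity \cite{J97}. If the entries of $p$ are polynomials of degree at most $d$ in Gaussian variables and $q\ge2$, then
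\begin{equation}\label{eq:hyper}
(\E\|p\|_F^q)^{1/q}\le(q-1)^{d/2}(\E\|p\|_F^2)^{1/2}.
\end{equation}
The second is \cite[Theorem I]{T15}. If $U=\sum_bU_b$ is a sum of independent centered complex $d_1\times d_2$ matrices, then
\begin{equation}\label{eq:tropp}
\E\|U\|^2\le C\log^2(d_1+d_2)\Big(\|\E UU^*\|+\|\E U^*U\|+\E\max_b\|U_b\|^2\Big).
\end{equation}

Call a random matrix or tensor \emph{admissible} if it is a sum of $J$ i.i.d.\ centered terms, with $L\le J\le2N$, whose entries are polynomials of degree at most $2M$ in Gaussian variables. Deterministic real-linear maps preserve admissibility.

\begin{Lemma}\label{lem:ros}
If $U$ is admissible, with $L$ rows and at most $L^M$ columns, then $\E\|U\|^2\lesssim\|\E UU^*\|+\|\E U^*U\|$.
\end{Lemma}

\begin{proof}
Since $J^{1/\Lambda}\le e$, inequality \eqref{eq:hyper} with $q=2\Lambda$ gives
\[
\E\max_b\|U_b\|_F^2\le\big(J\,\E\|U_1\|_F^{2\Lambda}\big)^{1/\Lambda}\lesssim\E\|U_1\|_F^2=\frac{\tr\E UU^*}{J}\le\|\E UU^*\|.
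\]
Insert this in \eqref{eq:tropp}.
\end{proof}

Let $\xi(t)$ be an independent copy of the input sequence. Put $z(t)=u(t)+\mathrm{i}\xi(t)$ and define $\bz_t$ in the same way as $\bu_t$. By \eqref{eq:hermite}, $H_m(\bu_t)=(m!)^{-1/2}\E_\xi\bz_t^{\otimes m}$ for all $t$ simultaneously.

\begin{Lemma}\label{lem:toep}
Let $\Psi_k$ have the columns $\bz_1^{\otimes k},\ldots,\bz_L^{\otimes k}$, where $1\le k\le M$. Then $(\E\|\Psi_k\|^{2q})^{1/q}\lesssim L^k$ for $1\le q\le3\Lambda$.
\end{Lemma}

\begin{proof}
The matrix $\Psi_k$ is a submatrix of $\Psi_1^{\otimes k}$, so $\|\Psi_k\|\le\|\Psi_1\|^k$. The Toeplitz matrix $\Psi_1$ is a submatrix of the circulant matrix generated by its $2L-1$ distinct entries. The eigenvalues of that circulant are circular complex Gaussian variables of variance $2(2L-1)$. Hence $\E\|\Psi_1\|^{2p}\le2L\,p!\,(4L)^p$ for every integer $p\ge1$. Take $p=\lceil3M\Lambda\rceil$ and use Jensen's inequality.
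\end{proof}

\subsection{Proof of Proposition \ref{prop:rank}}

The matrix $S\otimes S$ is unitary and $(S\otimes S)F_s=\omega^sF_s$. Therefore $F_s^*(S\otimes S)=\omega^sF_s^*$. For one branch, \eqref{eq:wh} gives
\[
h_m^{[s]}=a_m\,F_s^*(g_1\otimes g_1)\Big(\sum_{\tau=0}^{n-1}\omega^{s\tau}g_2(\tau)(S^\tau g_1)^{\otimes(m-2)}\Big)^T,
\]
which has rank at most one. The same holds for $w_m^{[s]}$. Summing over the branches completes the proof. \qed

\subsection{Proof of Theorem \ref{thm:upper}}

For a tensor $a$ of order $j<m$, write $a^*W$ for the contraction of $\bar a$ with the first $j$ indices of $W$. We first analyze the map $\cT_m$ for a general noise.

\begin{Lemma}\label{lem:denoise}
Let $3\le m\le M$, and let $w$ be a real symmetric tensor of order $m$ with $\operatorname{rank}w^{[s]}\le r$ for all $s$. Let $Z_i=w+W_i$, where $W_1,W_2,W_3$ are independent copies of an admissible tensor $W$. Suppose that
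\begin{enumerate}
\item[1)] $\E|\langle A,W\rangle|^2\le\nu\|A\|_F^2$ for every tensor $A$ of order $m$;
\item[2)] the covariance matrix of $a^*W$ has Frobenius norm at most $\beta$ for every unit tensor $a$ of order $2$;
\item[3)] $\E\|a^*W\|^2\le L\nu'$ for every unit tensor $a$ of order $m-1$.
\end{enumerate}
Then
\[
\E\|\cT_m(Z_1,Z_2,Z_3)-w\|_F^2\lesssim L^{3/2}\beta+(L^2+L^{m/2})\nu+L^{(m+1)/2}\nu' .
\]
\end{Lemma}

\begin{proof}
In the first two steps, fix $s$ and put $X=W_1^{[s]}$ and $\tilde X=W_2^{[s]}$.

\emph{Step 1: bound the part of $w^{[s]}$ that $\Pi_s$ misses.}
Write $w^{[s]}=BQ^*$, where the deterministic matrix $Q$ has $r$ orthonormal columns. Let $\Xi=(X+\tilde X)Q/2$, and let $E$ be the Hermitian part of $X\tilde X^*$. The Hermitian part of $Z_1^{[s]}(Z_2^{[s]})^*$ is
\[
G=(B+\Xi)(B+\Xi)^*-\Xi\Xi^*+E .
\]
The first term has rank at most $r$ and the second is negative semidefinite. Thus the $(r+1)$-th largest eigenvalue of $G$ is at most $\|E\|$. With $\Pi'=I-\Pi_s$ and $B'=\Pi'(B+\Xi)$, it follows that
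\[
B'B'^*=\Pi'(G-E+\Xi\Xi^*)\Pi'\preceq2\|E\|I+\Pi'\Xi\Xi^*\Pi' .
\]
Take the trace over the range of $B'$, whose dimension is at most $r$. This gives $\|B'\|_F^2\le2r\|E\|+\|\Xi\|_F^2$, and hence
\begin{equation}\label{eq:pert}
\|(I-\Pi_s)w^{[s]}\|_F^2=\|B'-\Pi'\Xi\|_F^2\le4r\|X\tilde X^*\|+4\|\Xi\|_F^2 .
\end{equation}
By 1), $\E\|\Xi\|_F^2\le rL\nu$.

\emph{Step 2: prove that $\E\|X\tilde X^*\|^2\lesssim L\beta^2+L^2\nu^2$.}
For a unit vector $a\in\CC^L$, let $\Gamma_a=\E X^*aa^*X$. Since $a^*X=(F_sa)^*\mat(W_1)$, conditions 1) and 2) give $\|\Gamma_a\|\le\nu$ and $\|\Gamma_a\|_F\le\beta$. The matrix $\Gamma=\E X^*X$ is a sum of $L$ such matrices. Therefore
\begin{equation}\label{eq:gamma}
\|\Gamma\|\le L\nu,\qquad\|\E X\Gamma X^*\|=\max_{\|a\|=1}\tr(\Gamma\Gamma_a)\le L\beta^2 .
\end{equation}
Diagonalizing the covariance of $X$, write $X=\sum_\alpha\zeta_\alpha X_\alpha$ with at most $L^{m-1}$ terms. Here the random scalars $\zeta_\alpha$ are orthonormal in $L^2$. The deterministic matrices $X_\alpha$ are mutually orthogonal, with $\|X_\alpha\|_F^2\le\nu$. Let $U=[X_1\tilde X^*,X_2\tilde X^*,\ldots]$, so that $\E_X[X\tilde X^*\tilde XX^*]=UU^*$. Lemma \ref{lem:ros}, applied conditionally on $\tilde X$, gives
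\[
\E\|X\tilde X^*\|^2\lesssim\E\|U\|^2+\E\|\tilde X\Gamma^{1/2}\|^2 .
\]
Both matrices on the right are admissible. By Lemma \ref{lem:ros} and \eqref{eq:gamma}, the second term is $\lesssim L\beta^2+L^2\nu^2$.

For the first term, $\E UU^*=\E X\Gamma X^*$ has norm at most $L\beta^2$. To bound $\E U^*U$, take a unit vector $x=(x_\alpha)$ with $x_\alpha\in\CC^L$. The $i$-th entry of $Ux$ is $\langle\tilde X,A_i\rangle$, where $A_i=\sum_\alpha x_\alpha\mathbf e_i^TX_\alpha$ and $\mathbf e_i$ is the $i$-th coordinate vector. By 1) and the orthogonality of the $X_\alpha$,
\[
\E\|Ux\|^2\le\nu\sum_i\|A_i\|_F^2=\nu\sum_\alpha\|x_\alpha\|^2\|X_\alpha\|_F^2\le\nu^2 .
\]
Lemma \ref{lem:ros} now gives $\E\|U\|^2\lesssim L\beta^2+\nu^2$, which proves the claim.

\emph{Step 3: combine bias and variance.}
The map $\operatorname{Re}\operatorname{Sym}$ is a real-linear contraction that fixes $w$, and $P_m$ is an orthogonal projector. The squared error is therefore at most $\|(I-P_m)w\|_F^2+\|P_mW_3\|_F^2$.

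The projector $P_m$ is a product of $\lfloor m/2\rfloor$ commuting projectors, one for each pair of indices. Hence $I-P_m$ is bounded by the sum of their complements. Since $w$ is symmetric, all pairs contribute equally. Steps 1 and 2 then give
\[
\E\|(I-P_m)w\|_F^2\le\lfloor m/2\rfloor\sum_{s=0}^{L-1}\E\|(I-\Pi_s)w^{[s]}\|_F^2\lesssim L^{3/2}\beta+L^2\nu .
\]
Finally, $P_m$ is independent of $W_3$. For even $m$, it has rank $(rL)^{m/2}$, and 1) gives $\E\|P_mW_3\|_F^2\le(rL)^{m/2}\nu$. For odd $m$, sum 3) over an orthonormal basis of the range of $K^{\otimes(m-1)/2}$. This gives $\E\|P_mW_3\|_F^2\le(rL)^{(m-1)/2}L\nu'$.
\end{proof}

We now consider one round and condition on the earlier ones. Let $e=f-\tilde f$ and $\varepsilon=\|e\|$. Since $R\le C\Lambda$, the condition on $N$ ensures that $J\ge L$ and $T\ge N/(12R)$. By \eqref{eq:wiener} and \eqref{eq:round}, the tensors $Z_{m,i}-w_m$ are independent copies of the admissible tensor $W=W^v+W^e$, where
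\[
W^v=\frac1T\sum_{t\in\mathcal I_1}v(t)H_m(\bu_t),\qquad
W^e=\frac1T\sum_{t\in\mathcal I_1}\big(e(\bu_t)H_m(\bu_t)-\E\,e(\bu_t)H_m(\bu_t)\big).
\]
The two parts are uncorrelated, so their covariances add.

For a unit tensor $A$, we have $\E|\langle A,W^v\rangle|^2\le\sigma^2/T$. For $W^e$, use the independence of the segments and Jensen's inequality within a segment. The Cauchy-Schwarz inequality and \eqref{eq:hyper} then give
\begin{equation}\label{eq:op}
\E|\langle A,W^e\rangle|^2\le\frac1J\,\E|e(\bu_1)\langle A,H_m(\bu_1)\rangle|^2\le\frac{CL\varepsilon^2}{T}.
\end{equation}

The factor $L$ in \eqref{eq:op} comes from the dependence within a segment. It disappears after summing over one or more free indices. Indeed, let $a$ be a unit tensor of order $m-k$, with $1\le k<m$. By Jensen's inequality in $\xi$,
\begin{align}
\E\|a^*W^e\|_F^2&\le\frac1{JL^2}\,\E\Big\|\sum_{t=1}^Le(\bu_t)\langle a,\bz_t^{\otimes(m-k)}\rangle\,\bz_t^{\otimes k}\Big\|_F^2\notag\\
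&\le\frac1{JL^2}\sum_{t=1}^L\E\Big[\|\Psi_k\|^2\,e(\bu_t)^2\,|\langle a,\bz_t^{\otimes(m-k)}\rangle|^2\Big]\lesssim\frac{L^k\varepsilon^2}{T}.\label{eq:trace}
\end{align}
The last step uses H\"older's inequality with three equal exponents, Lemma \ref{lem:toep} and \eqref{eq:hyper}. It also uses $\E|\langle a,\bz_t^{\otimes j}\rangle|^2=2^jj!\,\|\operatorname{Sym}a\|_F^2\le2^jj!$ for $j=m-k$.

A positive semidefinite matrix $\Gamma$ satisfies $\|\Gamma\|_F^2\le\|\Gamma\|\tr\Gamma$. Apply this separately to the covariances of $a^*W^v$ and $a^*W^e$, using \eqref{eq:op} and \eqref{eq:trace} with $k=m-2$. Use \eqref{eq:trace} with $k=1$ for condition 3). The conditions of Lemma \ref{lem:denoise} then hold with
\[
\nu\lesssim\frac{\sigma^2+L\varepsilon^2}{T},\qquad
\beta\lesssim L^{(m-2)/2}\,\frac{\sigma^2+\sqrt L\,\varepsilon^2}{T},\qquad
\nu'\lesssim\frac{\sigma^2+\varepsilon^2}{T}.
\]
The rank condition holds by Proposition \ref{prop:rank}. Each order $m\le2$ contributes an error of at most $L^2\nu$.

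Let $\mathcal E_j$ be the risk after $j$ rounds. Summing over $m$ and taking expectations, we obtain
\[
\mathcal E_{j+1}\le\frac{\kappa}{T}\big(\sigma^2L^{(M+1)/2}+L^\mu\mathcal E_j\big)
\]
for some $\kappa\lesssim1$, with $\mathcal E_0\le1$. If the constant in the theorem is large enough, then $\kappa L^\mu/T\le1/2$. Hence $\mathcal E_R\le2^{-R}+2\kappa\sigma^2L^{(M+1)/2}/T$. Since $2^{-R}\le\sigma^2/N$ and $T\ge N/(12R)$, the theorem follows. \qed

\subsection{Proof of Proposition \ref{prop:cost}}

Up to normalization, each entry of $H_m(\bu_t)$ is a product of at most $m$ univariate Hermite polynomials. Computing \eqref{eq:round} over all rounds thus costs $O(NL^M)$. In one evaluation of $\cT_m$, the Fourier transforms, the $L$ products $Z_1^{[s]}(Z_2^{[s]})^*$ and the application of $K$ to each pair of indices cost $O(L^{m+1})$. The eigenvalue decompositions cost $O(L^4)$, which is $O(L^{m+1})$ as well. Since $RL\le N$, the total is $O(NL^M)$. Finally, $n^M\le N^2$. \qed

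\subsection{Proof of Corollary \ref{cor:input}}

Let $\nu_0=\sigma^2/(\gamma N)$. The least squares estimate of $h=(h_0,\ldots,h_M)$ over symmetric tensors is unbiased and Gaussian, with a known covariance bounded by $\nu_0I$. Add independent Gaussian noise with the complementary covariance, in the space of all tensors. This gives a Gaussian $Z$ with mean $h$ and covariance $\nu_0I$.

Draw independent centered Gaussian $V_1,V_2,V_3$ with covariance $3\nu_0I$, and put $Z_i=Z+V_i-(V_1+V_2+V_3)/3$. The $Z_i$ are jointly Gaussian and uncorrelated, hence independent, with mean $h$ and covariance $3\nu_0I$. A centered Gaussian tensor is admissible with $J=L$. Apply $\cT_m$ to the components of order $m$. Proposition \ref{prop:rank} and Lemma \ref{lem:denoise}, with $\nu=\nu'=3\nu_0$ and $\beta=3\nu_0L^{(m-2)/2}$, give the bound for $m\ge3$. Each lower order contributes at most $3\nu_0L^2$.

The excitation condition forces $N\ge\dim\cH\ge cL^M$, so all these steps cost $O(N^3)$. \qed

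\subsection{Proof of Theorem \ref{thm:lower}}

We use \cite[Fact 1.1, Theorem 2.2 and Section 2.5]{SW22} in the following form. Let $X\in\R^N$ be a bounded random vector and $x$ a scalar function of $X$. Let $V_0$ be an independent standard Gaussian vector. Then every polynomial $p$ of degree at most $D$ satisfies
\begin{equation}\label{eq:sw}
\E\big(p(X+V_0)-x\big)^2\ge\E x^2-\sum_{d=0}^D\frac1{d!}\sum_{i_1,\ldots,i_d}\operatorname{cum}(x,X_{i_1},\ldots,X_{i_d})^2,
\end{equation}
where $\operatorname{cum}$ is the joint cumulant.

Put $k=M+1$. Let the $2n$ entries of $g_1$ and $g_2$ be independent and uniform on $\{\pm n^{-1/2}\}$. For an amplitude $\rho$ chosen in Step 3, define
\[
h=\sum_{\tau=0}^{n-1}g_2(\tau)(S^\tau g_1)^{\otimes M},\qquad f=\rho\langle h,H_M\rangle .
\]
This is the WH system with $\varphi=\rho\,\He_M/\sqrt{M!}$. We have $\E h=0$, $\E\|h\|_F^2=1$ and $\|h\|_F^2\le n$.

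\emph{Step 1: bound the cumulants of $h$.}
Let $\mathcal C_q$ be the array of the joint cumulants of all $q$-tuples of entries of $h$. We claim that
\begin{equation}\label{eq:cum}
\|\mathcal C_q\|_F^2\le(qk)^{4qk}\,n^{1-qk/2}.
\end{equation}
Expand
\[
h=\sum_{\tau,j_1,\ldots,j_M=0}^{n-1}g_2(\tau)g_1(j_1)\cdots g_1(j_M)\;\mathbf e_{j_1+\tau}\otimes\cdots\otimes\mathbf e_{j_M+\tau}.
\]
For $q$ copies of this sum, arrange the random factors in $q$ rows of $k$ slots. Row $a$ holds $g_2(\tau_a),g_1(j_{a1}),\ldots,g_1(j_{aM})$. By the formula of Leonov and Shiryaev \cite{LS59}, the joint cumulant of the row products is a sum over the connected partitions $\pi$ of the slots. Each term is the product of the joint cumulants of the blocks of $\pi$. Here \emph{connected} means that any two rows are linked by a chain of rows in which neighbors share a block.

The entries of $g_1$ and $g_2$ are independent and centered. The cumulant of a block therefore vanishes unless the block has at least two slots and they all hold the same variable. Consequently
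\[
\mathcal C_q=n^{-qk/2}\sum_\pi c_\pi B_\pi,
\]
where $\pi$ runs over the connected partitions that have no singleton and no block mixing $g_1$ with $g_2$. The number $c_\pi$ is a product of cumulants of a random sign. The array $B_\pi$ is the sum, over all assignments of one index in $\{0,\ldots,n-1\}$ to each block, of the coordinate array at position $(j_{ap}+\tau_a)_{a,p}$.

The entries of $B_\pi$ are nonnegative integers. Their sum is $n^{|\pi|}\le n^{qk/2}$. Moreover, each entry is at most $n$. To see this, fix a position $(i_{ap})$, so that $j_{ap}=i_{ap}-\tau_a$. If rows $a$ and $a'$ share a block of $g_2$-slots, then $\tau_a=\tau_{a'}$. If the $g_1$-slots $(a,p)$ and $(a',p')$ share a block, then $\tau_a-\tau_{a'}=i_{ap}-i_{a'p'}$. By connectedness, $\tau_1$ determines all the $\tau_a$, and hence the whole assignment.

It follows that $\|B_\pi\|_F^2\le n^{1+qk/2}$. By the moment-cumulant formula, the $j$-th cumulant of a random sign has modulus at most $j^j$. Thus $|c_\pi|\le(qk)^{qk}$. There are at most $(qk)^{qk}$ partitions, and \eqref{eq:cum} follows from the triangle inequality.

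\emph{Step 2: bound the regression matrix.}
Let $\Phi_M\in\R^{N\times L^M}$ have the rows $H_M(\bu_t)$. Split the rows into consecutive groups of $L$, the last one possibly shorter. The groups with odd numbers are independent, and so are those with even numbers.

Keep one parity and multiply each group by an independent random sign, which does not change the norm. The resulting matrix $U$ is a sum of independent centered matrices $U_b$, one for each group. We have $\|\E U^TU\|\le N$, and $\E UU^T$ is block diagonal. By Jensen's inequality in $\xi$ and Lemma \ref{lem:toep} with $q=\Lambda$, both $\|\E UU^T\|$ and $\E\max_b\|U_b\|^2$ are $\lesssim L^M$. Since $N\ge n^M$, inequality \eqref{eq:tropp} gives $\E\|\Phi_M\|^2\lesssim N$. By Markov's inequality, there is a number $\bar N$ with $N\le\bar N\lesssim N$ such that $\|\Phi_M\|^2\le\bar N$ with probability at least $1/2$.

\emph{Step 3: apply \eqref{eq:sw}.}
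Set
\[
b=((D+1)k)^{8k},\qquad\rho^2=\frac{\sigma^2n^{k/2}}{2b\bar N}.
\]
Since $M\ge3$, we have $\|f\|^2\le\rho^2n\le n^{(M+3)/2-M}\le1$, as required.

Condition on an input record with $\|\Phi_M\|^2\le\bar N$. Then $Y/\sigma=X+V_0$ with $X=\rho\Phi_Mh/\sigma$. The tensor $h$ takes finitely many values, and distinct polynomials almost surely differ at $\bu_1$. Thus $h$ is a function of $X$ for almost every input record.

Apply \eqref{eq:sw} to each entry of $w_M=\rho h$ and sum over the entries. The term $d=0$ vanishes. By the multilinearity of cumulants and \eqref{eq:cum}, the subtracted terms add up to at most
\[
\rho^2\sum_{d=1}^D\Big(\frac{\rho^2\bar N}{\sigma^2}\Big)^d\|\mathcal C_{d+1}\|_F^2
\le\rho^2n^{1-k/2}\sum_{d=1}^D\Big(\frac{b\rho^2\bar N}{\sigma^2n^{k/2}}\Big)^d\le\rho^2n^{1-k/2}\le\frac{\rho^2}2 .
\]
Here we used $d+1\le2d$, $k\ge4$ and $n\ge2$. The conditional risk is at least the error in $w_M$, hence at least $\rho^2/2$. The average risk is then at least $\rho^2/4$. Since $b\le CD^{8k}$, this proves the theorem. \qed

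\subsection{Proof of Proposition \ref{prop:ls}}

Warren's theorem, in the form given in \cite{GJ95}, states that $m\ge\ell$ real polynomials of degree at most $\Delta$ in $\ell$ variables realize at most $(8e\Delta m/\ell)^\ell$ sign patterns in $\{-,0,+\}^m$. It has the following consequence.

\begin{Lemma}\label{lem:net}
Let $p_1,\ldots,p_j,q$ be polynomials of degree at most $\Delta$, with $q>0$ and $|p_i|\le q$ on $\Omega\subset\R^\ell$. For $0<\epsilon\le1$, the image of $\Omega$ under $(p_i/q)_{i\le j}$ contains a Euclidean $\epsilon$-net of cardinality at most $\exp(C\ell\log(2j\Delta/\epsilon))$.
\end{Lemma}

\begin{proof}
Consider the polynomials $p_i-a\epsilon q/j$ for all integers $|a|\le1+j/\epsilon$. Two points of $\Omega$ with the same sign pattern have images within $\epsilon/j$ in each coordinate. Choose one point for each pattern.
\end{proof}

The error $e=\hat f-f$ lies in $\cW_{2r}$. This set is a cone, and it is the image of a polynomial map of degree at most $M+2$ in at most $Cn$ variables. The definition of $\hat f$ gives $\|\Phi e\|^2\le2V^T\Phi e+\sigma^2$.

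Given the input, Lemma \ref{lem:net} provides an $N^{-1/2}$-net of the unit vectors in $\Phi\cW_{2r}$ with at most $\exp(Cn\Lambda)$ elements. With probability at least $1-e^{-n}$, Gaussian tail bounds give $\|V\|\le C\sigma\sqrt N$ and $V^Tx\le C\sigma\sqrt{n\Lambda}$ for all $x$ in the net. On this event, $\|\Phi e\|^2\le C\sigma^2n\Lambda$.

It remains to compare $\|\Phi e\|$ with $\|e\|$. By \eqref{eq:hyper} and the Paley-Zygmund inequality, there is $c_0>0$ such that $\Pr(p(\bu_t)^2\ge\|p\|^2/2)\ge2c_0$ for all $p\in\cH$. By Warren's theorem, the sets $\{x:p(x)^2\ge a\}$ with $p\in\cW_{2r}$ and $a\in\R$ have Vapnik-Chervonenkis dimension at most $Cn$.

Within each residue class of $t$ modulo $L$, the vectors $\bu_t$ are i.i.d., and there are at least $\lfloor N/L\rfloor$ of them. Take the constant in $N\ge Cn^2$ large enough. The uniform law of large numbers and the bounded differences inequality \cite{V18} then show that, in each class, the empirical frequencies of all these sets are within $c_0$ of their probabilities, except with probability $e^{-2n}$. A union bound over the $L\le e^n$ classes gives $\|\Phi p\|^2\ge c_0N\|p\|^2/2$ for all $p\in\cW_{2r}$, with probability at least $1-e^{-n}$. Taking $p=e$ completes the proof. \qed

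\subsection{Proof of Proposition \ref{prop:few}}

In this proof, constants may also depend on $\delta$. The hypothesis forces $n\ge1/c$, so we may take $n$ as large as needed.

\emph{Step 1: $f$ is far from any fixed small subspace.}
Let $\Pi_\cV$ project onto a subspace $\cV\subset\cH$ of dimension $d$, and let $g_1'$ be an independent copy of $g_1$. Then
\[
\E\|\Pi_\cV f\|^2\le\sqrt d\,\|\E ff^T\|_F=\sqrt d\,\big(\E(g_1^Tg_1')^{2M}\big)^{1/2}\le C(d/n^M)^{1/2}.
\]
The map $g_1\mapsto f$ is $\sqrt M$-Lipschitz on the sphere, because $1-x^M\le M(1-x)$ on $[-1,1]$. By concentration on the sphere \cite{V18}, there are $c_1,c_2>0$ such that
\begin{equation}\label{eq:far}
\Pr\big(\|\Pi_\cV f\|>\delta/2\big)\le2e^{-c_2n}\qquad\text{whenever }d\le2k,\quad k:=\lfloor c_1n^M\rfloor .
\end{equation}
Set $\rho^2=c_3\min\{1,\sigma^2n^M/N\}$, with a small $c_3$ fixed in Step 3, and $\epsilon=\min\{\sigma,\rho,\delta/2\}$. By Markov's inequality, each of the bounds $\|\Phi\|_F^2\le CNk$ and $\|Y\|^2\le CN$ fails with probability at most $\delta/4$. Condition on an input record that satisfies the first.

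\emph{Step 2: reduce to finitely many kernels.}
Write $\hat f_\eta=A(\eta)Y$. We construct a set $\cN\subset\Omega$, independent of $g_1$ and $V$, with $\log|\cN|\le C\ell\log(2\Delta N/\sigma)$ and the following property. If $\|Y\|^2\le CN$ and $\|\hat f_\eta\|\le2$, then there are $\eta'\in\cN$ and $Y'\in\R^N$ such that
\begin{equation}\label{eq:approx}
\|Y'-Y\|\le\epsilon,\qquad\|A(\eta')Y'-\hat f_\eta\|\le\epsilon .
\end{equation}

In the polynomial case, the graph of $A(\eta)$ is the range of the matrix $B$ obtained by stacking $\Phi P\Phi^T+I$ on $P\Phi^T$. The orthogonal projector onto the graph is $B(B^TB)^{-1}B^T$. Its entries lie in $[-1,1]$ and are ratios of polynomials of degree at most $2N\Delta$, with the common denominator $\det(B^TB)>0$. Take a net of these projectors at scale $\epsilon/(C'\sqrt N)$ from Lemma \ref{lem:net}, with $C'$ large. Projecting $(Y,\hat f_\eta)$ onto the graph for a nearby net point gives \eqref{eq:approx}.

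In the Lipschitz case, use the identity
\[
A(\eta)-A(\eta')=(I-A(\eta)\Phi)(P(\eta)-P(\eta'))\Phi^T(\Phi P(\eta')\Phi^T+I)^{-1}.
\]
It shows that $A$ is Lipschitz with constant $(1+\Delta\|\Phi\|^2)\Delta\|\Phi\|$. A Euclidean net of $\Omega$ then gives \eqref{eq:approx} with $Y'=Y$.

\emph{Step 3: treat one fixed matrix $A$.}
We bound the probability of the event that $\|AY'-f\|\le2\rho$ for some $Y'$ with $\|Y'-Y\|\le\sigma$. Let $a$ be the $k$-th largest singular value of $A$, or zero if $\operatorname{rank}A<k$.

Suppose first that $a\ge20\rho/(\sigma\sqrt k)$. On the event, the projection of $V$ onto the leading $k$ right singular vectors lies in a ball whose center is determined by $f$. Its radius is $2\rho/a+\sigma\le\sigma\sqrt k/5$. Bounding the Gaussian density by its maximum shows that the probability is at most $(e/25)^{k/2}\le e^{-k}$.

Suppose next that $a<20\rho/(\sigma\sqrt k)$. Truncate the singular value decompositions to write $A=A_1+A_2$ and $\Phi=\Phi_1+\Phi_2$. Here $A_1$ and $\Phi_1$ have rank below $k$, $\|A_2\|\le a$ and $\|\Phi_2\|^2\le\|\Phi\|_F^2/k\le CN$. Let $\cV$ be the sum of the ranges of $A_1$ and $A_2\Phi_1$. Outside the event in \eqref{eq:far}, there is a unit vector $x\perp\cV$, determined by $f$, with $x^Tf\ge1/2$. Then
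\[
x^T(f-AY')\ge\tfrac12-a\|\Phi_2\|-a\sigma-x^TA_2V .
\]
Fix $c_3$ so small that $\rho\le1/20$ and $a\|\Phi_2\|\le1/10$. Then $a\sigma\le k^{-1/2}\le1/10$. Given $f$, the variable $x^TA_2V$ is centered Gaussian with variance at most $1/k$, so it exceeds $1/10$ with probability at most $e^{-k/200}$. Otherwise $\|f-AY'\|\ge1/5>2\rho$.

In both cases, the probability is at most $3e^{-c_4n}$ for some $c_4>0$.

\emph{Step 4: conclude.}
Take a union bound in Step 3 over $A=A(\eta')$, $\eta'\in\cN$. If $N\le2k$, also apply \eqref{eq:far} to the range of each $A(\eta')$, whose dimension is at most $N$. For small enough $c$, the total failure probability of these union bounds is at most $\delta/2$. Outside all the exceptional events, \eqref{eq:approx} gives $\|\hat f_\eta-f\|>\rho$ for every $\eta$. If $N\le2k$, it also gives $\|\hat f_\eta-f\|\ge1-\delta/2-\epsilon\ge1-\delta$. Both bounds are trivial when $\|\hat f_\eta\|>2$. Taking $c\le\min\{c_1,c_3\}$ completes the proof. \qed

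\end{document}
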